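# When can separate t-tests be improved? Complete positivity in a model of multiple hypothesis testing

Claude

*Autonomous unpublished manuscript*

## Abstract

Separate t-tests with cost-based critical values are optimal in the multiple testing model of Viviano, Wüthrich and Niehaus. We ask whether another protocol can give the same protection against harm and more welfare at every nonzero vector of nonnegative treatment effects. We study a fixed experiment with linear payoffs and normal estimates with known nonsingular covariance. With $d\ge4$ treatments, and for almost every correlation matrix, the t-tests are unimprovable if and only if that matrix is completely positive. Under nonnegative correlations, improvement is impossible for $d\le4$ and possible in some designs for every $d\ge5$, although no single test can be made uniformly more powerful. With equal weights and nonnegative correlations, the gain is worth at most a $\sqrt d$-fold increase in sample size. At any fixed test level, randomized protocols attain this order for small effects in some nearly singular designs. No protocol dominates the t-tests once effects of mixed sign also count.

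**Keywords:** admissibility, completely positive matrices, multiple treatments, Stein's phenomenon

**JEL Codes:** C12, C44

## 1 Introduction

A regulator reviewing a trial of several treatments typically compares each estimate with a critical value. Viviano, Wüthrich and Niehaus (2026, henceforth VWN) give this practice an economic foundation. In their model a planner commits to a testing protocol, and an informed researcher then decides whether to pay for an experiment. Separate t-tests, at a level set by the researcher's costs, never induce an experiment that lowers expected welfare. They always induce one when all effects are nonnegative. With equal variances, this holds however the estimates are correlated.

This leaves open whether the t-tests make good use of the experiments they induce. They ignore the correlations, and a rule that used them might approve beneficial treatments more often. VWN show that a planner who puts particular weights on the *alternative space*, where all effects are nonnegative, may prefer another protocol. They regard dependence on such weights as a reason to avoid that criterion. The objection would not apply to a protocol that is better for all weights at once.

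This paper determines when such a protocol exists and how much it can gain. We hold the experiment fixed and keep VWN's assumptions of linear payoffs and normal estimates with known covariance. We allow unequal variances, and profit weights that differ from welfare weights.

We first show that the answer turns on whether the correlation matrix $\Sigma$ is *completely positive*, meaning that $\Sigma=BB^\top$ for a matrix $B$ with nonnegative entries. If it is, no protocol that avoids harm improves on the t-tests throughout the alternative space. With $d\ge4$ treatments the converse holds for almost every $\Sigma$. A slightly modified condition is exact for every $\Sigma$ that does not split into independent blocks. When it fails, we construct a nonrandomized protocol that is optimal in VWN's sense and has strictly higher welfare at every nonzero point of the alternative space.

The characterization yields a critical dimension. Suppose all correlations are nonnegative, so that no individual test can be made uniformly more powerful. With up to four treatments, the collection of tests cannot be improved either. With five or more, it sometimes can. This is an analogue of Stein's (1956) phenomenon, with five in place of three.

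We then bound the gain when treatments have equal weights. Under nonnegative correlations, no protocol that avoids harm can match t-tests run on more than $\sqrt d$ times the sample. For a fixed test level and large $d$, we construct nearly singular designs in which a randomized protocol matches a sample larger by a factor of order $\sqrt d$, up to any prescribed power below one. The improvements always have a cost: some configuration with effects of both signs receives less welfare than under the t-tests, though never negative welfare.

Our paper builds on the economic theory of testing in Tetenov (2016), Bates et al. (2022) and VWN. The closest statistical work is Cohen and Sackrowitz (2005a). Under zero–one losses, they prove that single-step tests of equicorrelated normal means are admissible if the correlation is not too negative. They differentiate a weighted sum of risks at the origin, and our admissibility proofs use that idea. It goes back to the local theory of Marden (1982) and Brown and Marden (1992). Cohen and Sackrowitz (2005b) find a Stein-like inadmissibility of step-up tests. Ghosh and Chakrabarti (2026) allow arbitrary covariance matrices, under a vector loss that evaluates each test on its own.

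The facts we use about completely positive matrices are classical (Maxfield and Minc, 1962; Hall and Newman, 1963). To our knowledge, their connection with the admissibility of separate tests, the critical dimension and the $\sqrt d$ bound are new.

## 2 Model

### 2.1 The researcher and the planner

As in VWN's Assumption B.1, the researcher decides whether to run one given experiment, which has $d\ge2$ treatments.

**Assumption 2.1 (Normality).** The experiment yields $X\sim\mathcal N(\theta,\Sigma)$, where $\Sigma$ is a known positive definite correlation matrix and $\theta\in\Theta=[-M,M]^d$. We allow $M=\infty$, meaning $\Theta=\mathbb R^d$.

A *protocol* is a measurable map $r:\mathbb R^d\to[0,1]^d$ giving the probability of approving each treatment. It is *nonrandomized* if its values lie in $\{0,1\}^d$. Write $p_j(\theta)=\mathbb E_\theta r_j(X)$.

**Assumption 2.2 (Linearity).** The researcher's payoff and welfare from experimenting are
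$$\beta_r(\theta)=\sum_j b_jp_j(\theta)-C,\qquad v_r(\theta)=\sum_j\omega_j\theta_jp_j(\theta),$$
where $b_j,\omega_j>0$ and $0<C<\sum_jb_j$.

Effects are measured in standard errors, so $\omega_j$ absorbs the standard error of estimate $j$. VWN's assumptions of equal variances and aligned weights amount to $b\propto\omega$. By *equal weights* we mean $b_j=\omega_j=1$ for all $j$.

The researcher knows $\theta$. She experiments if $\beta_r(\theta)>0$, or if $\beta_r(\theta)=0$ and $v_r(\theta)\ge0$. Equilibrium welfare $V_r(\theta)$ is $v_r(\theta)$ if she experiments and zero otherwise.

**Notions of optimality.** The alternative space is $\Theta_1=\{\theta\in\Theta:\theta\ge0\}$. A protocol is *maximin* if $V_r\ge0$ on $\Theta$, that is, if $\beta_r(\theta)>0$ implies $v_r(\theta)\ge0$. It is *unbiased* if $\beta_r\ge0$ on $\Theta_1$. We call it *optimal* if it is both. By VWN's Proposition 3.1, this is their uniform global optimality.

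### 2.2 Separate t-tests with general weights

VWN leave open which protocols are optimal when $b$ is not proportional to $\omega$. The following lemma settles this for separate tests and supplies our benchmark. Like their proof, it rests on the monotonicity of the Mills ratio $m(z)=\Phi(-z)/\phi(z)$.

**Lemma 2.1 (Optimal critical values).** *Let Assumptions 2.1 and 2.2 hold. There is exactly one $t\in\mathbb R^d$ for which the protocol $r^t_j(X)=1\{X_j\ge t_j\}$ is optimal. Together with some $\nu>0$, it solves*
$$\omega_jm(t_j)=\nu b_j\ \text{ for all } j,\qquad \sum_jb_j\Phi(-t_j)=C.\tag{1}$$

*Proof.* See Appendix A.1. ∎

When $b\propto\omega$, all $t_j$ equal VWN's critical value $\Phi^{-1}(1-C/\sum_jb_j)$. From now on $t$ solves (1), and $p^t,\beta_t,v_t,V_t$ refer to $r^t$. We also write
$$\alpha_j=\Phi(-t_j),\qquad u_j=\omega_j\alpha_j,\qquad h_j=b_j/\omega_j.$$

**Definition 2.1 (Admissibility).** A protocol $r$ *improves* on $r^t$ on a set $\Theta'\subseteq\Theta$ if it is maximin and $V_r\ge V_t$ on $\Theta'$, with strict inequality somewhere on $\Theta'$. If no protocol does so, $r^t$ is *admissible on $\Theta'$*.

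The case $\Theta'=\Theta_1$ corresponds to the planner objective
$$\inf_{\theta\in\Theta}V_r(\theta)+\lambda\int_{\Theta_1}V_r\,dw$$
in VWN's Appendix B.3. An improvement on $\Theta_1$ weakly raises this objective for every $\lambda\ge0$ and every weight $w$.

## 3 Admissibility of separate t-tests

### 3.1 The full parameter space

We begin with a limit on any improvement. VWN state that the t-tests are admissible, on the grounds of their local power. The next proposition proves this on $\Theta$ for all correlations and weights.

**Proposition 3.1 (No improvement everywhere).** *Under Assumptions 2.1 and 2.2, $r^t$ is admissible on $\Theta$.*

*Proof.* See Appendix A.2. ∎

### 3.2 The alternative space

A matrix is *completely positive* if it is a finite sum of matrices $zz^\top$ with $z\ge0$. We call $\Sigma$ *connected* if the graph joining $i\ne j$ whenever $\Sigma_{ij}\ne0$ is connected.

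**Proposition 3.2 (Necessary and sufficient condition for admissibility).** *Let Assumptions 2.1 and 2.2 hold, and consider the condition*
$$D\Sigma+h\eta^\top\text{ is completely positive for some positive diagonal matrix }D\text{ and some }\eta\text{ with }u^\top\eta=0.\tag{2}$$

*(i) If (2) holds, then $r^t$ is admissible on $\Theta_1$.*

*(ii) If (2) fails and $\Sigma$ is connected, there is a nonrandomized optimal protocol $r$, not depending on $M$, such that $p_j(0)=\alpha_j$ for all $j$ and*
$$V_r(\theta)>V_t(\theta)\quad\text{for every }\theta\in\Theta_1\setminus\{0\}.$$

*Proof.* See Appendix A.3. ∎

The intuition is as follows. An improvement must have the same sizes as the t-tests, so near the origin its welfare gain is a quadratic form $\theta^\top A\theta$. By the Neyman–Pearson lemma, any change to the tests makes $\operatorname{tr}(A\Sigma)$ negative. If $\Sigma=\sum_kz_kz_k^\top$ with $z_k\ge0$, this trace is the sum of the gains in the directions $z_k$, so one of them must be negative. If $\Sigma$ is not completely positive, some quadratic form is positive on the whole orthant despite having $\operatorname{tr}(A\Sigma)<0$.

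The term $h\eta^\top$ accounts for the researcher's incentives: the change must not make harmful combinations of effects profitable. The main work in part (ii) is to extend the gain from a neighborhood of the origin to the whole orthant while preserving optimality. We do so by slightly lowering a critical value when the other estimates are far from what that test's own estimate predicts.

For most designs, condition (2) simplifies.

**Corollary 3.1 (Complete positivity).** *Under Assumptions 2.1 and 2.2, $r^t$ is admissible on $\Theta_1$ if $\Sigma$ is completely positive. Conversely, the conclusion of Proposition 3.2(ii) holds if $\Sigma$ is not completely positive and the graph of nonzero correlations and its complement are both connected. For $d\ge4$, it also holds for Lebesgue-almost every $\Sigma$ that is not completely positive.*

**Corollary 3.2 (The critical number of treatments).** *Let Assumptions 2.1 and 2.2 hold, with all correlations nonnegative. If $d\le4$, then $r^t$ is admissible on $\Theta_1$. For every $d\ge5$, the conclusion of Proposition 3.2(ii) holds on a set of such matrices of positive Lebesgue measure.*

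*Proof.* See Appendix A.4 for both corollaries. ∎

The improvement in Corollary 3.2 arises only in the aggregate. With nonnegative correlations, $s\Sigma e_j\in\Theta_1$ for small $s>0$, where $e_j$ is the $j$th unit vector. Against this alternative, $r^t_j$ is the unique most powerful level-$\alpha_j$ test of $\theta=0$. Every test that is changed therefore loses power somewhere on $\Theta_1$, and the others always more than compensate.

**Remark 3.1 (Incentives can block an improvement).** The term $h\eta^\top$ cannot be dropped. Take equal weights, $d=3$, $\Sigma_{12}=-0.1$ and $\Sigma_{13}=\Sigma_{23}=0.5$. With $D=\operatorname{diag}(1,1,0.4)$ and $\eta=(0.1,0.1,-0.2)^\top$, the matrix in (2) has rows $(1.1,0,0.3)$, $(0,1.1,0.3)$ and $(0.3,0.3,0.2)$. It is nonnegative and positive definite of order three, hence completely positive. The t-tests are thus admissible on $\Theta_1$ despite the negative correlation. ∎

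**Remark 3.2 (Small effects).** Admissibility rests on arbitrarily small effects. For every connected $\Sigma$ and every $R>0$, some optimal protocol has strictly higher welfare than $r^t$ on $\{\theta\in\Theta_1:\|\theta\|\ge R\}$. Appendix A.3 proves this as well. ∎

## 4 The size of the gain

We now assume equal weights, so that all tests have level $\alpha=C/d$ and a common critical value $t$. We measure gains in units of sample size. At the same level and with $\kappa$ times as many observations, the t-tests would deliver
$$v^\kappa(\theta)=\sum_j\theta_j\Phi(\sqrt\kappa\,\theta_j-t).$$

**Proposition 4.1 (Upper bounds).** *Let Assumptions 2.1 and 2.2 hold with equal weights. Suppose a maximin protocol has $V_r\ge v^\kappa$ on $[0,\epsilon]^d$ for some $\kappa\ge1$ and $\epsilon\in(0,M)$. Then $\kappa\le\min_j(\Sigma^{-1})_{jj}$. If all correlations are nonnegative, then also*
$$\kappa\le\frac{d\operatorname{tr}(\Sigma^3)}{(\operatorname{tr}\Sigma^2)^2}\le\sqrt d.\tag{3}$$

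*Proof.* See Appendix A.5. ∎

The order $\sqrt d$ cannot be reduced.

**Proposition 4.2 (The order $\sqrt d$ is attained).** *Fix $0<\alpha<\bar p<1$, and take equal weights and $C=d\alpha$. There is $c=c(\alpha,\bar p)>0$ with the following property. For all sufficiently large $d$, there are a positive definite correlation matrix with nonnegative entries and a randomized optimal protocol such that, with $\kappa=c\sqrt d$,*
$$V_r(\theta)\ge\sum_j\theta_j\min\{\Phi(\sqrt\kappa\,\theta_j-t),\ \bar p\}\quad\text{for all }\theta\in\Theta_1.\tag{4}$$

*Proof.* See Appendix A.6. ∎

Near the origin the right-hand side of (4) equals $v^\kappa$, so the two propositions match up to a constant factor. If $M<\infty$, taking $\bar p=\Phi(M-t)$ shows that for large $d$ the same protocol also improves on $r^t$ on all of $\Theta_1$. Holding $\alpha$ fixed corresponds to VWN's case of costs proportional to the number of treatments.

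In the example, the noise lies almost entirely in a subspace whose vectors are spread over many coordinates. A concentrated effect is then visible outside that subspace, and a diffuse effect is detected by the average of the estimates. The matrix is nearly singular, as the first bound in Proposition 4.1 requires.

## 5 Illustrations and broader applicability

**Shared controls.** Complete positivity says that the estimation errors can be represented as nonnegative combinations of independent shocks. This covers disjoint subgroups, a common control arm and partly shared control groups. In such trials, the tests of Lemma 2.1 are admissible on $\Theta_1$ for any number of treatments.

**Add-on treatments.** Take equal weights, $d=2$ and correlation $\rho<0$. For instance, equal-sized arms receiving nothing, treatment 1, and both treatments give $\rho=-1/2$ under a common error variance. Put $k=\sqrt{1-\rho^2}$. Approve treatment 1 if $X_1-\rho X_2\ge kt$, and treat 2 symmetrically. These are the residual statistics used by Cohen, Sackrowitz and Xu (2009).

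Let $y_1=(\theta_1-\rho\theta_2)/k$ and $y_2=(\theta_2-\rho\theta_1)/k$. Then $p_j=\Phi(y_j-t)$ and $\beta_r(\theta)=\beta_t(y)$. Since $(y_1-y_2)(p_1-p_2)\ge0$,
$$v_r(\theta)=\frac{k(y_1+y_2)(p_1+p_2)}{2(1-\rho)}+\frac{k(y_1-y_2)(p_1-p_2)}{2(1+\rho)}\ge\frac{k}{1-\rho}\,v_t(y).$$
Lemma 2.1 with $M=\infty$ shows that this protocol is maximin. On $\Theta_1$ we have $y_j\ge\theta_j/k$, so it is unbiased and $V_r\ge v^\kappa$ with $\kappa=1/(1-\rho^2)$. This attains the first bound in Proposition 4.1. At $\rho=-1/2$ the gain is worth one third more observations.

**Five treatments on a circle.** Let neighbors have correlation $\rho\ge0$ and all other pairs be uncorrelated. The matrix is positive definite for $\rho<(\sqrt5-1)/2\approx0.618$. By Appendix A.4, the t-tests are admissible on $\Theta_1$ exactly when $\rho\le1/2$. The gain beyond that point is modest: with equal weights and $\rho=0.6$, bound (3) gives $\kappa<1.07$.

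These conclusions concern a given experiment with known covariance. They do not address how improved protocols would affect the researcher's choice of design.

## Appendix A: Proofs of results in main text

We write $\|\cdot\|$ for the Euclidean norm and $\langle A,N\rangle=\sum_{j,k}A_{jk}N_{jk}$. For bounded $\psi$, the map $\theta\mapsto\mathbb E_\theta\psi(X)$ is smooth, with gradient $\Sigma^{-1}\mathbb E_0[X\psi(X)]$ at the origin.

### A.1 Proof of Lemma 2.1

**Lemma A.1 (First-order conditions).** *If $r$ is maximin, then $\beta_r(0)\le0$. If moreover $\beta_r(0)=0$, then $\nabla\beta_r(0)$ is a nonnegative multiple of $\nabla v_r(0)=(\omega_jp_j(0))_j$.*

*Proof.* If $\beta_r(0)>0$, then $\beta_r>0$ and $v_r<0$ at $-s\mathbf 1$ for small $s>0$, which is impossible.

Now let $\beta_r(0)=0$, so that $\nabla v_r(0)\ne0$. If $z^\top\nabla\beta_r(0)>0$, then $\beta_r(sz)>0$ for small $s>0$. Hence $v_r(sz)\ge0$, and so $z^\top\nabla v_r(0)\ge0$. Thus $\nabla\beta_r(0)$ is zero or points in the direction of $\nabla v_r(0)$. ∎

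An optimal protocol has $\beta_r(0)=0$. For separate tests, Lemma A.1 therefore gives (1). The function $m$ decreases strictly from $\infty$ to $0$, so each $\nu>0$ determines $t$. As $\nu$ rises, $\sum_jb_j\Phi(-t_j)$ increases strictly and continuously from $0$ to $\sum_jb_j$. Hence (1) has exactly one solution.

For this solution put $f_j(z)=(\omega_jz-\nu b_j)\Phi(z-t_j)$. Then
$$v_t(\theta)-\nu\beta_t(\theta)=\sum_j[f_j(\theta_j)-f_j(0)],\qquad f_j'(z)=\phi(z-t_j)\,[\omega_jz+\omega_jm(t_j-z)-\nu b_j].$$
The last bracket vanishes at zero and has derivative at least $\omega_j$. Also, $\beta_t$ vanishes at the origin and is a sum of strictly increasing functions with positive derivatives. Consequently, for some $c_0>0$,
$$v_t-\nu\beta_t\ge c_0\min\{\|\theta\|^2,1\}\ \text{ on }\mathbb R^d,\qquad \beta_t\ge c_0\min\{\|\theta\|,1\}\ \text{ on }\mathbb R^d_+.\tag{5}$$
So $r^t$ is optimal. Note also that $\nabla v_t(0)=u$ and $\nabla\beta_t(0)=u/\nu$. ∎

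### A.2 Proof of Proposition 3.1

**Lemma A.2 (Local form of an improvement).** *Let $r$ be maximin with $V_r\ge V_t$ on $[0,\epsilon]^d$ for some $\epsilon>0$. Define $A_{jk}=\omega_j\,\partial_k(p_j-p^t_j)(0)$. Then $p_j(0)=\alpha_j$ for all $j$, and:*

*(a) $v_r(\theta)-v_t(\theta)=\theta^\top A\theta+O(\|\theta\|^3)$, and $z^\top Az\ge0$ for all $z\ge0$;*

*(b) $A^\top h$ is a multiple of $u$;*

*(c) $(A\Sigma)_{jj}\le0$, with equality only if $r_j=r^t_j$ almost everywhere.*

*Proof.* On $[0,\epsilon]^d$ we have $v_r\ge V_r\ge V_t=v_t$. Taking $\theta=se_j$ and $s\downarrow0$ gives $p_j(0)\ge\alpha_j$. Since $\sum_jb_jp_j(0)\le C=\sum_jb_j\alpha_j$ by Lemma A.1, all these inequalities are equalities.

Part (a) now follows from Taylor's theorem. For (b), note that $A^\top h=\nabla\beta_r(0)-\nabla\beta_t(0)$, and both terms are multiples of $u$ by Lemma A.1. For (c), the gradient formula and $\mathbb E_0(r_j-r^t_j)=0$ give
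$$(A\Sigma)_{jj}=\omega_j\,\mathbb E_0[(X_j-t_j)(r_j-r^t_j)].$$
The integrand is nonpositive, and it is negative wherever $r_j\ne r^t_j$ and $X_j\ne t_j$. ∎

Suppose that $r$ is maximin and $V_r\ge V_t$ on $\Theta$. If $u^\top z>0$, then $\beta_t(sz)>0$ and $v_t(sz)>0$ for small $s>0$. Hence $V_r(sz)\ge v_t(sz)>0$, and so $v_r(sz)=V_r(sz)\ge v_t(sz)$. By (a), $z^\top Az\ge0$.

A quadratic form that is nonnegative on an open half-space is nonnegative everywhere. Thus $\operatorname{tr}(A\Sigma)\ge0$, and (c) gives $r=r^t$ almost everywhere. ∎

### A.3 Proof of Proposition 3.2 and Remark 3.2

**Proof of Part (i).** Let $N=D\Sigma+h\eta^\top$ be as in (2), and let $r$ be maximin with $V_r\ge V_t$ on $\Theta_1$. By Lemma A.2(a) and (b),
$$0\le\langle A,N\rangle=\sum_jD_{jj}(A\Sigma)_{jj}+h^\top A\eta=\sum_jD_{jj}(A\Sigma)_{jj}.$$
By (c), $r=r^t$ almost everywhere.

**Proof of Part (ii).** We work on $\Theta=\mathbb R^d$, which covers every $M$.

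**Step 1: A direction of improvement.** We find a matrix $A$ such that
$$z^\top Az>0\ \text{ for }z\ge0,\ z\ne0;\qquad A^\top h=\mu u\ \text{ for some }\mu\in\mathbb R;\qquad (A\Sigma)_{jj}<0\ \text{ for all }j.\tag{6}$$
Let $\mathcal K$ be the set of matrices $D\Sigma+h\eta^\top$ with $D\ge0$ diagonal and $u^\top\eta=0$. It is a polyhedral cone, hence closed. Let $\mathcal B$ be the compact convex hull of $\{zz^\top:z\ge0,\|z\|=1\}$.

Suppose $N=D\Sigma+h\eta^\top$ lies in both sets. Since (2) fails, $D_{ii}=0$ for some $i$. Row $i$ of $N$ is then $h_i\eta^\top$. It is nonnegative and orthogonal to $u>0$, so $\eta=0$. Symmetry of $N=D\Sigma$ now gives $D_{jj}=D_{kk}$ whenever $\Sigma_{jk}\ne0$. By connectedness $D=0$, which contradicts $\operatorname{tr}N=1$.

The sets are therefore disjoint, and some $A$ has $\langle A,\cdot\rangle>0$ on $\mathcal B$ and $\langle A,\cdot\rangle\le0$ on $\mathcal K$. This gives (6), except that the last inequalities are weak. Subtracting a small positive multiple of $\operatorname{diag}(u_j/h_j)$ makes them strict and preserves the other two properties. Let $a_j^\top$ denote row $j$ of $A$.

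**Step 2: Lowering the critical values in the tails.** For $\delta>0$ put
$$s_j(z)=\Phi(z-t_j+\delta)-\Phi(z-t_j).$$
Fix $\delta$ so small that, with $c_0$ as in (5),
$$\delta<\min_j\frac{|(A\Sigma)_{jj}|}{\omega_j},\qquad \sum_j\sup_z\,(\omega_j|z|+2\nu b_j)\,s_j(z)\le\frac{c_0}2.\tag{7}$$

Let $|x|_\Sigma^2=x^\top\Sigma^{-1}x$ and $Q_j(x)=|x|_\Sigma^2-x_j^2$. The function $Q_j$ is nonnegative and vanishes exactly on the multiples of $\Sigma e_j$. Under $\theta$, the variable $Q_j(X)$ is independent of $X_j$ and is $\chi^2_{d-1}$ with noncentrality $Q_j(\theta)$. For a large number $\Lambda$, define
$$S_j=\{x:t_j-\delta\le x_j<t_j,\ Q_j(x)>\Lambda\},\qquad \varepsilon=P(\chi^2_{d-1}>\Lambda),\qquad L(q)=\frac{P(\chi^2_{d-1}(q)>\Lambda)}{\varepsilon}.$$
Then $P_\theta(S_j)=\varepsilon\,s_j(\theta_j)L(Q_j(\theta))$.

The function $L$ is smooth and increasing, with $L(0)=1$. Use the Poisson mixture representation of the noncentral distribution, and the fact that the $\chi^2_{d+1}$ and $\chi^2_{d-1}$ densities have ratio $x/(d-1)$. This gives
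$$L(q)\ge\frac q2\,e^{-q/2}\,\frac{\Lambda}{d-1}.$$
Hence $L(q)\to\infty$ as $\Lambda\to\infty$, for each $q>0$.

**Step 3: A correction on a bounded set.** We find a bounded, compactly supported $\psi_j$ with $(t_j-x_j)\psi_j(x)\ge0$ such that
$$\mathbb E_0\psi_j=-s_j(0),\qquad \Sigma^{-1}\mathbb E_0[X\psi_j]=a_j/\omega_j-s_j'(0)e_j.\tag{8}$$

The vectors $\mathbb E_0[(1,X)\psi(X)]$, over all functions $\psi$ of this kind, form a convex cone. Its dual consists of the affine functions $\ell$ with $(t_j-x_j)\ell(x)\ge0$ for all $x$. These are the nonnegative multiples of $t_j-x_j$. The closure of the cone is therefore a half-space, and by convexity the cone contains the open half-space.

It thus suffices that the moments in (8) make $\mathbb E_0[(t_j-X_j)\psi_j]$ positive. This quantity equals
$$s_j'(0)-t_js_j(0)-(A\Sigma)_{jj}/\omega_j.$$
It is positive by (7), because
$$s_j'(0)-t_js_j(0)=\mathbb E_0[(X_j-t_j)1\{t_j-\delta\le X_j<t_j\}]\ge-\delta.$$

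Let $B$ be a ball containing the supports of all $\psi_j$. Take $\Lambda$ so large that $B\cap S_j=\emptyset$ and $\varepsilon|\psi_j|\le1$ for all $j$. We use Lyapunov's theorem in the form given by Dvoretzky, Wald and Wolfowitz (1951): the integral of a $[0,1]$-valued function against a finite atomless vector measure equals the measure of some set.

Apply it to $\varepsilon|\psi_j|$ and the measure $(1,x)\,dP_0$, on each side of the hyperplane $x_j=t_j$. This gives sets $E_j^+\subseteq B\cap\{x_j<t_j\}$ and $E_j^-\subseteq B\cap\{x_j>t_j\}$. The function $1_{E_j^+}-1_{E_j^-}$ has the same $P_0$-moments of orders zero and one as $\varepsilon\psi_j$, and $P_0(E_j^+\cup E_j^-)=\varepsilon\,\mathbb E_0|\psi_j|$. Define the nonrandomized protocol
$$r_j=r^t_j+1_{S_j}+1_{E_j^+}-1_{E_j^-}.$$
With $g_j(\theta)=[P_\theta(E_j^+)-P_\theta(E_j^-)]/\varepsilon$, we have
$$p_j(\theta)-p^t_j(\theta)=\varepsilon\,[\,s_j(\theta_j)L(Q_j(\theta))+g_j(\theta)\,].\tag{9}$$
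By (8), $s_j(\theta_j)+g_j(\theta)$ vanishes at the origin and has gradient $a_j/\omega_j$ there. Since $\nabla Q_j(0)=0$, the same is true of the bracket in (9). In particular, $p_j(0)=\alpha_j$.

Below, $K$ denotes positive constants that do not depend on $\Lambda$ or $\theta$. The likelihood ratio $dP_\theta/dP_0$ is $\exp(\theta^\top\Sigma^{-1}x-|\theta|_\Sigma^2/2)$, and the sets $E_j^\pm$ lie in $B$ and have $P_0$-measure at most $K\varepsilon$. Therefore
$$|g_j(\theta)|\le K\exp\big(K|\theta|_\Sigma-|\theta|_\Sigma^2/2\big),\tag{10}$$
and the first two derivatives of $g_j$ are bounded by $K$ on the unit ball.

**Step 4: Welfare near the origin.** Let $\theta\ge0$ with $\|\theta\|\le1$. Since $L\ge1$, (9) gives
$$\frac{v_r(\theta)-v_t(\theta)}{\varepsilon}\ge\sum_j\omega_j\theta_j[s_j(\theta_j)+g_j(\theta)]\ge\theta^\top A\theta-K\|\theta\|^3.$$
By (6), this is positive for $0<|\theta|_\Sigma\le R_0$, where $R_0>0$ does not depend on $\Lambda$.

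**Step 5: Welfare away from the origin.** Every nonzero $\theta\ge0$ has an index $j$ with $\theta_j>0$ and $Q_j(\theta)>0$. To see this, pick $i$ with $\theta_i>0$. If $Q_i(\theta)>0$, take $j=i$. Otherwise $\theta=\theta_i\Sigma e_i$. By connectedness, some $j\ne i$ has $\Sigma_{ji}\ne0$, so $\theta_j>0$. Since $\Sigma$ is nonsingular, $\theta$ is not a multiple of $\Sigma e_j$, so $Q_j(\theta)>0$.

By compactness and homogeneity, there is $\zeta\in(0,1)$ such that every $\theta\ge0$ has an index $j$ with
$$\theta_j\ge\zeta y,\qquad Q_j(\theta)\ge\zeta y^2,\qquad\text{where }y=|\theta|_\Sigma.$$
For this index $\theta_j^2\le(1-\zeta)y^2$, and $s_j(\theta_j)\ge\delta\,\phi(\theta_j+|t_j|+\delta)$. In (9), discard the nonnegative terms $s_iL$ for $i\ne j$ and apply (10). For $y\ge R_0$ we obtain
$$\frac{v_r(\theta)-v_t(\theta)}{\varepsilon y}\ge K^{-1}L(\zeta R_0^2)\,e^{-Ky-(1-\zeta)y^2/2}-K\,e^{Ky-y^2/2}.$$
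The right-hand side is positive for all such $y$ as soon as
$$L(\zeta R_0^2)>K^2\sup_{y\ge0}e^{2Ky-\zeta y^2/2}.$$
The supremum is finite, so this holds for large $\Lambda$ by Step 2.

**Step 6: Maximin optimality.** We have $\beta_r(0)=0$, $\nabla v_r(0)=u$ and $\nabla\beta_r(0)=(1/\nu+\varepsilon\mu)u$. Put $\nu'=(1/\nu+\varepsilon\mu)^{-1}=\nu+O(\varepsilon)$. Then $v_r-\nu'\beta_r=v_t-\nu\beta_t+\Delta$, where
$$\Delta(\theta)=\sum_j(\omega_j\theta_j-\nu'b_j)(p_j-p^t_j)(\theta)+(\nu-\nu')\beta_t(\theta).$$
By the choice of $\nu'$, both $\Delta$ and its gradient vanish at the origin.

The protocols $r$ and $r^t$ differ on a set of $P_0$-measure $O(\varepsilon)$. By the Cauchy–Schwarz inequality, $p_j-p^t_j$ and its first two derivatives are $O(\sqrt\varepsilon)$ uniformly on the unit ball. Hence $|\Delta(\theta)|\le K\sqrt\varepsilon\,\|\theta\|^2$ there.

Outside the unit ball, use $\varepsilon L\le1$, (7) and (10) to get $|\Delta|\le c_0/2+K\varepsilon$. For large $\Lambda$, (5) now gives $v_r\ge\nu'\beta_r$ on $\mathbb R^d$ with $\nu'>0$. So $r$ is maximin.

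**Step 7: Unbiasedness.** The function $s_j(\theta_j)+g_j(\theta)$ vanishes at the origin, is bounded by $K$, and has gradient bounded by $K$ on the unit ball. Since $L\ge1$,
$$\beta_r-\beta_t\ge-K\varepsilon\min\{\|\theta\|,1\}.$$
By (5), $r$ is unbiased for large $\Lambda$. Thus $V_r=v_r$ on $\Theta_1$, and Steps 4 and 5 prove part (ii).

**Proof of Remark 3.2.** Only Step 4 uses the first property in (6). The matrix $A=-\operatorname{diag}(u_j/h_j)$ has the other two for every $\Sigma$. Use this matrix, omit Step 4, and apply Step 5 with any prescribed $R_0>0$. ∎

### A.4 Proof of Corollaries 3.1 and 3.2

If $\Sigma$ is completely positive, (2) holds with $D=I$ and $\eta=0$.

Conversely, any $(D,\eta)$ in (2) makes $D\Sigma+h\eta^\top$ symmetric. It therefore solves the linear system
$$(D_{ii}-D_{jj})\Sigma_{ij}=h_j\eta_i-h_i\eta_j\quad(i\ne j),\qquad u^\top\eta=0.\tag{11}$$
Call $\Sigma$ *regular* if the only solutions have $D\propto I$ and $\eta=0$. For regular $\Sigma$, condition (2) is complete positivity of $\Sigma$.

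Suppose the graph of zero correlations is connected. Then (11) gives $\eta\propto h$, and $u^\top h>0$ forces $\eta=0$. If $\Sigma$ is also connected, then $D\propto I$, so $\Sigma$ is regular.

For $d\ge4$, a path on $d$ vertices and its complement are both connected, so a regular matrix exists. Regularity means that (11) has rank $2d-1$. Some minor of that order is therefore a nonzero polynomial in the correlations; note that $u$ and $h$ do not depend on $\Sigma$. Hence almost every $\Sigma$ is regular and connected. This proves Corollary 3.1.

Every nonnegative positive semidefinite matrix of order at most four is completely positive (Maxfield and Minc, 1962). This proves the first claim of Corollary 3.2.

For the second, we use Horn's inequality (Hall and Newman, 1963). For $z\in\mathbb R^5_+$, with indices modulo five, $4\sum_iz_iz_{i+1}\le(\sum_iz_i)^2$. Every completely positive matrix thus satisfies
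$$4\sum_{i=1}^5\Sigma_{i,i+1}\le\sum_{i,j=1}^5\Sigma_{ij}.\tag{12}$$
For the circle of Section 5, (12) reads $20\rho\le5+10\rho$, which fails for $\rho>1/2$. Its graph and the complement are both five-cycles, so Corollary 3.1 applies. For $\rho\le1/2$, the matrix equals
$$(1-2\rho)I+\rho\sum_i(e_i+e_{i+1})(e_i+e_{i+1})^\top$$
and is completely positive.

Finally, for any $d\ge5$, add $d-5$ independent estimates to the circle with $\rho=0.6$. Nearby there is a nonempty open set of positive definite correlation matrices with positive entries that violate (12). Corollary 3.1 applies to almost all of them. ∎

### A.5 Proof of Proposition 4.1

Since $v^\kappa\ge v_t$ on $\Theta_1$, Lemma A.2 gives $p_j(0)=\alpha$. Let $G$ be the matrix with rows $G_j^\top=\nabla p_j(0)^\top$. Comparing second-order terms in $v_r\ge v^\kappa$ gives
$$z^\top Gz\ge\sqrt\kappa\,\phi(t)\|z\|^2\quad\text{for all }z\ge0.\tag{13}$$

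If $y^\top\Sigma y=1$, then $y^\top X$ is standard normal under $P_0$. Since $r_j$ has size $\alpha$, the Neyman–Pearson lemma gives $y^\top\Sigma G_j=\mathbb E_0[y^\top X\,r_j]\le\phi(t)$. Maximizing over $y$ yields $G_j^\top\Sigma G_j\le\phi(t)^2$.

Taking $z=e_j$ in (13) and applying Cauchy–Schwarz,
$$\sqrt\kappa\,\phi(t)\le G_j^\top e_j\le\phi(t)\sqrt{(\Sigma^{-1})_{jj}}.$$
If $\Sigma$ has nonnegative entries, sum (13) over its columns:
$$\sqrt\kappa\,\phi(t)\operatorname{tr}\Sigma^2\le\langle G\Sigma^{1/2},\Sigma^{3/2}\rangle\le\phi(t)\sqrt{d\operatorname{tr}\Sigma^3}.$$
The last inequality in (3) follows from $\operatorname{tr}\Sigma^3\le(\operatorname{tr}\Sigma^2)^{3/2}$ and $\operatorname{tr}\Sigma^2\ge d$. ∎

### A.6 Proof of Proposition 4.2

We first construct a nonnegative covariance matrix whose range is a subspace of the type introduced by Kashin (1977).

**Lemma A.3 (The design).** *There is an absolute constant $K\ge1$ with the following property. For all large $d$, there are a proper subspace $E\subset\mathbb R^d$ and a positive semidefinite matrix $\Sigma_0$, with unit diagonal and nonnegative entries, such that $E$ contains $\mathbf 1$ and the range of $\Sigma_0$, and*
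$$\mathbf 1^\top\Sigma_0\mathbf 1\le Kd^{3/2},\qquad \|f\|\le K\|f\|_1/\sqrt d\quad\text{for all }f\in E.$$

*Proof.* Let $k=\lfloor\sqrt d/288\rfloor$, and draw $y_1,\dots,y_d$ independently and uniformly from $\{-1,1\}^k$. Put $(\Sigma_0)_{ij}=(y_i^\top y_j/k)^2$. Let $\varphi_i$ list the constant $1$ and the products $y_{il}y_{il'}$ for $l<l'$. It has $n=1+\binom k2\le k^2$ entries.

Let $W$ have rows $\varphi_i^\top$, and let $E$ be its column space. Then $\mathbf 1\in E$ and
$$\Sigma_0=k^{-2}\,W\operatorname{diag}(k,2,\dots,2)\,W^\top.$$

For a unit vector $z$, the variable $Y=z^\top\varphi_1$ is a polynomial of degree at most two on the cube, with $\mathbb EY^2=1$. Bonami's inequality gives $(\mathbb E|Y|^q)^{1/q}\le q-1$ for $q\ge2$ (O'Donnell, 2014, Theorem 9.21). Hence $\mathbb E\exp(|Y|/2e)\le2$. By Hölder's inequality, $\mathbb E|Y|\ge(\mathbb EY^4)^{-1/2}\ge1/9$. We consider three events.

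First, we apply Theorem 1 of Adamczak et al. (2011). It covers $d\ge n$ independent vectors in $\mathbb R^n$ with norm at most $\sqrt n$ and the exponential moment bound just shown. It states that, with probability at least $1-2e^{-c_1\sqrt n}$,
$$\sup_{\|z\|=1}\big|d^{-1}\|Wz\|^2-\mathbb EY^2\big|\le K_1\sqrt{n/d},$$
where $c_1$ and $K_1$ are absolute. On this event $\|Wz\|^2\le(1+K_1)d$ for all unit $z$.

Second, symmetrization and contraction (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12) give, with independent random signs $\epsilon_i$,
$$\mathbb E\sup_{\|z\|=1}\Big|d^{-1}\|Wz\|_1-\mathbb E|Y|\Big|\le4\,\mathbb E\Big\|d^{-1}\sum_i\epsilon_i\varphi_i\Big\|\le4\sqrt{n/d}\le\frac1{72}.$$
By Markov's inequality, with probability at least $3/4$ we have $\|Wz\|_1\ge d/18$ for all unit $z$.

Third, $\mathbb E[\mathbf 1^\top\Sigma_0\mathbf 1]=d+d(d-1)/k\le2d^2/k$. So $\mathbf 1^\top\Sigma_0\mathbf 1\le8d^2/k$ with probability at least $3/4$.

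For large $d$ the three events intersect, and any outcome in the intersection has the stated properties. ∎

**Step 1: The protocol.** Take $\Sigma=(1-\tau)\Sigma_0+\tau I$, with $\tau\in(0,1)$ chosen in Step 3. Let $\Pi$ be the orthogonal projection onto $E^\perp$, and let $\bar X$ and $\bar\theta$ denote coordinate averages. Then $\Pi X\sim\mathcal N(\Pi\theta,\tau\Pi)$ is independent of $\bar X$. The variance $\sigma^2$ of $\bar X$ is at most $K/\sqrt d$.

Put $a=\alpha/2$ and define
$$\mathcal P=E^\perp\cap[-a,1-a]^d,\qquad g(z)=\max_{\xi\in\mathcal P}\xi^\top z.$$
The function $g$ is convex, Lipschitz and positively homogeneous. It satisfies $g(z)=g(\Pi z)$, and $g(z)\ge a\|z\|$ on $E^\perp$. Let $\xi(z)$ be a measurable maximizer, which is the gradient of $g$ almost everywhere on $E^\perp$.

Let $Z$ be standard normal on $E^\perp$, and let $z_0$ minimize the coercive function $z\mapsto\mathbb Eg(z+Z)$ on $E^\perp$. Set
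$$H(z)=\mathbb Eg(z_0+z+Z)-\mathbb Eg(z_0+Z).$$
Then $H$ is smooth and convex, with $H(0)=0$, $\nabla H(0)=0$ and $\nabla H(z)=\mathbb E\,\xi(z_0+z+Z)$.

On every line in $E^\perp$, $g$ is convex and not affine. Gaussian smoothing therefore makes the Hessian of $H$ positive definite everywhere. Hence, for each $R$, there is $c_R>0$ with $H(z)\ge c_R\|z\|^2$ whenever $\|z\|\le R$. Also, $H-g$ is bounded because $g$ is Lipschitz. None of these objects depends on $\tau$.

Define $t'$ by $\Phi(t')=(1-\alpha)/(1-a)$, and let
$$r(X)=\begin{cases}\mathbf 1&\text{if }\bar X\ge\sigma t',\\ a\mathbf 1+\xi(z_0+\Pi X/\sqrt\tau)&\text{otherwise.}\end{cases}$$

**Step 2: Optimality.** Write $w=\Pi\theta$ and $q=\Phi(t'-\bar\theta/\sigma)$. Since $\xi$ is orthogonal to $E$, which contains $\mathbf 1$, independence gives
$$\beta_r(\theta)=d\,[1-\alpha-(1-a)q],\qquad v_r(\theta)=d\bar\theta\,[1-(1-a)q]+q\,\Gamma,$$
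where, by convexity,
$$\Gamma=w^\top\nabla H(w/\sqrt\tau)\ge\sqrt\tau\,H(w/\sqrt\tau)\ge0.$$
Thus $\beta_r(\theta)$ has the sign of $\bar\theta$, and $v_r(\theta)\ge0$ when $\bar\theta\ge0$. So $r$ is optimal.

**Step 3: A bound on the target.** Fix $\kappa>0$. For $\theta\ge0$ let $\pi_j=\min\{\Phi(\sqrt\kappa\,\theta_j-t),\bar p\}$, so that
$$0\le\pi_j-\alpha\le\min\{\sqrt\kappa\,\theta_j,\ \bar p-\alpha\}.$$
We claim that, if $\tau$ is small enough, then for all $\theta\ge0$,
$$\sum_j\theta_j(\pi_j-\alpha)\le\Phi(t')\,\Gamma+K_2\sqrt\kappa\,\bar\theta\,\|\theta\|_1,\tag{14}$$
where $K_2$ depends only on $\alpha$ and $\bar p$.

Define $\epsilon\in(0,1)$ by $(1-\epsilon)^2=(\bar p-\alpha)/(1-\alpha)$. Choose $R$ so that $H(z)\ge(1-\epsilon)g(z)$ for $z\in E^\perp$ with $\|z\|\ge R$.

*Case (i): $\|w\|\le R\sqrt\tau$.* Apply Lemma A.3 to $f=\theta-w\in E$, using $\|w\|_1\le\sqrt d\,\|w\|$. This gives
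$$\|\theta\|^2=\|f\|^2+\|w\|^2\le2K^2\bar\theta\,\|\theta\|_1+(2K^2+1)\|w\|^2.$$
The left-hand side of (14) is at most $\sqrt\kappa\,\|\theta\|^2$, while $\Gamma\ge c_R\|w\|^2/\sqrt\tau$. Choose $\tau$ so that $\Phi(t')c_R/\sqrt\tau\ge(2K^2+1)\sqrt\kappa$. Then (14) holds whenever $K_2\ge2K^2$.

*Case (ii): $\|w\|>R\sqrt\tau$.* Here $\Gamma\ge(1-\epsilon)g(\theta)$. By linear programming duality,
$$g(\theta)=\min_{f\in E}\sum_j\big[(1-a)(\theta_j-f_j)^++a(\theta_j-f_j)^-\big].$$
Let $f$ attain the minimum. Comparing with $f=0$ gives $a\|\theta-f\|_1\le\|\theta\|_1$, so $\|f\|_1\le2\|\theta\|_1/a$. By Lemma A.3,
$$\|f\|^2\le(2K/a)^2\,\bar\theta\,\|\theta\|_1.$$

If $f_j\ge\epsilon\theta_j$, then $\theta_j(\pi_j-\alpha)\le\sqrt\kappa f_j^2/\epsilon^2$. Otherwise $(1-\epsilon)\theta_j<\theta_j-f_j$, and so
$$\theta_j(\pi_j-\alpha)\le(1-\alpha)(1-\epsilon)(\theta_j-f_j)^+.$$
Terms of the second kind sum to at most $\Phi(t')(1-\epsilon)g(\theta)\le\Phi(t')\Gamma$. Hence (14) holds in both cases with $K_2=(2K/(a\epsilon))^2$.

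**Step 4: Comparison of welfare.** For $\theta\ge0$ let $T=\sum_j\theta_j(1-\pi_j)$, so that $T\ge(1-\bar p)\|\theta\|_1$. By Step 2 and (14),
$$\|\theta\|_1-v_r(\theta)=\frac q{\Phi(t')}\Big[(1-\alpha)\|\theta\|_1-\Phi(t')\Gamma\Big]\le\frac q{\Phi(t')}\Big(1+\frac{K_2\sqrt\kappa\,\bar\theta}{1-\bar p}\Big)T.$$
Since $\Phi$ is log-concave, $q/\Phi(t')\le\exp(-\lambda_0\bar\theta/\sigma)$, where $\lambda_0=\phi(t')/\Phi(t')$. Take
$$\kappa=c\sqrt d,\qquad c=\frac{\lambda_0^2(1-\bar p)^2}{KK_2^2}.$$
Then $K_2\sqrt\kappa/(1-\bar p)\le\lambda_0/\sigma$. Because $e^{-x}(1+x)\le1$, we conclude that $\|\theta\|_1-v_r(\theta)\le T$. As $V_r=v_r$ on $\Theta_1$, this is (4). ∎
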